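\documentclass[final]{siamltex}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\uu}{\vec{u}}
\newcommand{\vv}{\vec{v}}
\newcommand{\ff}{\vec{f}}
\newcommand{\gv}{\vec{g}}
\newcommand{\di}{\mathrm{div}\,}
\newcommand{\Dra}{Dr{\u a}g{\u a}nescu}

\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the two-grid estimate for distributed optimal
control of the {S}tokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\Dra\ and Soane showed that a two-grid preconditioner approximates, to optimal
order, the reduced Hessian of a Stokes-constrained control problem on a convex
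polygon, discretized with stable Taylor--Hood elements and continuous biquadratic
controls. We give a shorter proof of their theorem. It rests on an identity: the
quadratic form of the preconditioner is that of the coarse Hessian, evaluated on a
fine-grid control. The theorem then follows in one chain of inequalities from the
classical $L_2$ error estimates for the Stokes system. Smoothing estimates,
negative norms, and approximation properties of the $L_2$-projection are not
needed, and the two-grid estimate no longer requires the mesh size to be small in
terms of the regularization parameter.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{TWO-GRID ESTIMATE FOR STOKES CONTROL}{TWO-GRID ESTIMATE FOR STOKES CONTROL}

\section{Introduction}
\label{sec:intro}

A common way to solve an optimization problem constrained by a partial
differential equation is to eliminate the state and to iterate on the control
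alone. Every product with the resulting reduced Hessian costs a forward and an
adjoint solve, so it pays to have a preconditioner that is very close to the
Hessian. Certain multigrid preconditioners have this property, and even become
more accurate as the mesh is refined.

This note concerns the problem of minimizing
\begin{align}\label{equ:cost}
 J(\uu,p,\ff) = \frac{\gamma_u}{2}\|\uu - \uu_d\|^2 +
 \frac{\gamma_p}{2}\|p -p_d\|^2 + \frac{\beta}{2}\|\ff\|^2
\end{align}
over all velocities $\uu$, mean-zero pressures $p$, and forces $\ff$ related by
\begin{equation}\label{equ:stokes}
 -\Delta \uu + \nabla p = \ff \ \text{ in } \Omega, \qquad
 \di \uu = 0 \ \text{ in } \Omega, \qquad
 \uu = 0 \ \text{ on } \partial \Omega .
\end{equation}
Here $\Omega\subset\R^2$ is a bounded convex polygon, $\|\cdot\|$ is the
$L_2$-norm, $\uu_d$ and $p_d$ are given targets, $\beta>0$, and
$\gamma_u,\gamma_p\geq 0$. For the Taylor--Hood discretization described in
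Section~\ref{sec:disc}, \Dra\ and Soane~\cite{DS} studied a two-grid approximation
$T_\beta^h$ of the discrete reduced Hessian $H_\beta^h$. Their main
result~\cite[Theorem~3.1]{DS} bounds the spectral distance between the two operators,
\begin{equation}\label{equ:intro}
 d_h(H_\beta^h,T_\beta^h)\leq \frac{C}{\beta}(\gamma_u h^2+\gamma_p h),
\end{equation}
for $h$ below a threshold that depends on $\beta$. Our goal is a simpler proof
of~\eqref{equ:intro} in the same setting. The proof also shows that this threshold
is unnecessary.

The preconditioner goes back to work on inverse problems by Rieder~\cite{Ri},
Hanke and Vogel~\cite{HV}, and \Dra\ and Dupont~\cite{DD}. It projects a control
onto the coarse space with the $L_2$-projector $\pi_{2h}$, and it replaces the
fine-grid solver by the coarse one. The proof in~\cite{DS} treats these as
separate sources of error and splits each of the velocity and pressure parts of
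$T_\beta^h-H_\beta^h$ into three terms. The projection error is controlled by
combining smoothing estimates for the Stokes operators with bounds for
$I-\pi_{2h}$ in $H^{-1}$ and $H^{-2}$. The same tools appear in the extension to
the Navier--Stokes equations~\cite{SD}.

The simplest earlier argument we know, and the closest to ours, is due to Barker
and \Dra~\cite[Lemma~1]{BD}. For a solution operator $\mathcal{K}_h$, they use
quadratic forms and a difference of squares to bound the spectral distance in
terms of $\|\mathcal{K}_h-\mathcal{K}_{2h}\pi_{2h}\|$, provided this norm is small
relative to $\beta$. They remark, without details, that on geometric hierarchies
a bound for this norm follows from the a priori error estimate. That step is written out
for fractional diffusion by Antil, \Dra, and Green~\cite[Lemma~3.1]{ADG}, again by
a three-term splitting, with a separate duality argument for the projection error.

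Our approach is to observe that there is no projection error to estimate. The
coarse Stokes problem sees a force only through its inner products with coarse
test functions, and $\pi_{2h}$ leaves those unchanged. Consequently, the quadratic
forms of $H_\beta^h$ and $T_\beta^h$ are given by one formula, at mesh sizes
$h$ and $2h$, respectively. This removes the splitting, the smoothing estimates,
and the projection estimates. Moreover, both forms are at least $\beta$ on the
unit sphere, so their logarithms can be compared without any smallness condition.
The ingredients are known. That a Galerkin solution operator factors through the
$L_2$-projection is a textbook fact (see, e.g.,~\cite{Th}); letting a discrete
state equation act on arbitrary $L_2$ controls is the viewpoint of Hinze's
variational discretization~\cite{Hi}; and the difference of squares is used in
both~\cite{DS} and~\cite{BD}. What we add is the identity~\eqref{equ:key} and the
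shorter proof it gives.

Section~\ref{sec:disc} sets up the discrete problem and derives the finite element
error estimates from classical results, so that no lemma of~\cite{DS} or~\cite{BD}
is used. Section~\ref{sec:prec} proves the main result, Theorem~\ref{thm:prec},
and then records a variant with the factor $\beta^{-1/2}$ and the multigrid
estimate for a sufficiently fine base grid. Section~\ref{sec:concl} contains
closing comments.

\section{Discretization and error estimates}
\label{sec:disc}

We use $(\cdot,\cdot)$ for all $L_2$ inner products, and $\|\cdot\|$ for the
corresponding norms and operator norms. Let $M$ be the space of functions in
$L_2(\Omega)$ with mean zero, and let $X=H_0^1(\Omega)^2\times M$, normed by
$\|(\uu,p)\|_X^2=\|\nabla\uu\|^2+\|p\|^2$. The bilinear form
\[
 B\big((\uu,p),(\vv,q)\big)=(\nabla\uu,\nabla\vv)-(p,\di\vv)-(q,\di\uu)
\]
is symmetric and bounded on $X$. For $\ff\in L_2(\Omega)^2$, the weak solution
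of~\eqref{equ:stokes} is the unique pair $\So\ff=(\U\ff,\p\ff)\in X$ such that
\begin{equation}\label{equ:weak}
 B\big(\So\ff,(\vv,q)\big)=(\ff,\vv)\qquad\forall(\vv,q)\in X;
\end{equation}
see~\cite{GR}. Because $\Omega$ is a convex polygon, the regularity theorem of
Kellogg and Osborn~\cite{KO} gives
\begin{equation}\label{equ:reg}
 \|\U\ff\|_{H^2}+\|\p\ff\|_{H^1}\leq C\|\ff\| .
\end{equation}

\subsection{Finite element approximation}

The discretization is that of~\cite{DS}. Fix a shape regular, quasi-uniform family
of quadrilateral meshes $\T_h$ of $\bar\Omega$, where $\T_h$ is the uniform
refinement of $\T_{2h}$ and $h\leq\operatorname{diam}\Omega$. Let $V_h$ consist of
the continuous piecewise biquadratic vector fields and $M_h\subset M$ of the
continuous piecewise bilinear functions with mean zero, both defined through the
reference square. Controls lie in $V_h$, velocities in
$V_h^0=V_h\cap H_0^1(\Omega)^2$, and pressures in $M_h$. We set
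$X_h=V_h^0\times M_h$ and note that
\begin{equation}\label{equ:nested}
 V_{2h}^0\subset V_{2h}\subset V_h .
\end{equation}
The Taylor--Hood pair is stable~\cite{St}: there is a $\kappa>0$ such that, on all
sufficiently fine meshes of the family,
\begin{equation}\label{equ:infsup}
 \sup_{\vv\in V_h^0\setminus\{0\}}\frac{(q,\di\vv)}{\|\nabla\vv\|}
 \geq\kappa\|q\|\qquad\forall q\in M_h .
\end{equation}
We discard any coarser meshes from the family; this involves only the Stokes
discretization. All constants below depend only on $\Omega$ and the mesh family,
and never on $h$, $\beta$, $\gamma_u$, or $\gamma_p$.

By~\eqref{equ:infsup}, for every $\ff\in L_2(\Omega)^2$ there is a unique pair
$\So_h\ff=(\U_h\ff,\p_h\ff)\in X_h$ with
\begin{equation}\label{equ:galerkin}
 B\big(\So_h\ff,(\vv,q)\big)=(\ff,\vv)\qquad\forall(\vv,q)\in X_h .
\end{equation}
The discrete control problem is to minimize $J(\U_h\ff,\p_h\ff,\ff)$ over
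$\ff\in V_h$. Its Hessian
$H_\beta^h=\beta I+\gamma_u\,\U_h^*\U_h+\gamma_p\p_h^*\p_h$ is the
$L_2$-symmetric positive definite operator on $V_h$ determined by
$(H_\beta^h\ff,\ff)=\Phi_h(\ff)$ for $\ff\in V_h$, where
\begin{equation}\label{equ:phi}
 \Phi_h(\ff)=\beta\|\ff\|^2+\gamma_u\|\U_h\ff\|^2+\gamma_p\|\p_h\ff\|^2 .
\end{equation}
Observe that~\eqref{equ:phi} defines $\Phi_h$ on all of $L_2(\Omega)^2$.

\subsection{Estimates for the Stokes solution operators}

In addition to~\eqref{equ:reg}, we quote two classical results. The first is
Brezzi's quasi-optimality theorem~\cite{Br,GR}: under~\eqref{equ:infsup},
\begin{equation}\label{equ:brezzi}
 \|\So\ff-\So_h\ff\|_X\leq C\inf_{y\in X_h}\|\So\ff-y\|_X .
\end{equation}
The second is the interpolation estimate~\cite{BG,Ci,GR}: if $(\uu,p)\in X$,
$\uu\in H^2(\Omega)^2$, and $p\in H^1(\Omega)$, then
\begin{equation}\label{equ:interp}
 \inf_{y\in X_h}\|(\uu,p)-y\|_X\leq Ch\big(\|\uu\|_{H^2}+\|p\|_{H^1}\big).
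\end{equation}
The next lemma is standard and is also an input to the proof in~\cite{DS}, where
the error bounds are quoted from the literature. We include the usual
Aubin--Nitsche argument. Operator norms are taken over all of $L_2(\Omega)^2$.

\begin{lemma}\label{lemma:fe}
There is a constant $c$ such that, on every mesh of the family,
\[
 \|\U-\U_h\|\leq ch^2,\qquad \|\p-\p_h\|\leq ch,\qquad
 \|\U_h\|\leq c,\qquad \|\p_h\|\leq c .
\]
\end{lemma}
\begin{proof}
Let $\Er=\So-\So_h$. By~\eqref{equ:brezzi}, \eqref{equ:interp},
and~\eqref{equ:reg}, we have $\|\Er\ff\|_X\leq Ch\|\ff\|$, which contains the
pressure estimate. Subtracting~\eqref{equ:galerkin} from~\eqref{equ:weak} and using
symmetry gives $B(y,\Er\ff)=0$ for $y\in X_h$. Hence, with $\gv=(\U-\U_h)\ff$,
\[
 \|\gv\|^2\overset{\eqref{equ:weak}}{=}B(\So\gv,\Er\ff)=B(\Er\gv,\Er\ff)
 \leq Ch^2\|\gv\|\,\|\ff\| ,
\]
which is the velocity estimate. The last two bounds follow from the first two
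and~\eqref{equ:reg}, since $h\leq\operatorname{diam}\Omega$.
\end{proof}

\section{Two-grid and multigrid estimates for the discrete Hessian}
\label{sec:prec}

With $\pi_{2h}$ denoting the $L_2$-orthogonal projection onto $V_{2h}$, the
two-grid operator of~\cite{DS} on $V_h$ and its inverse are
\[
 T_\beta^h=H_\beta^{2h}\pi_{2h}+\beta(I-\pi_{2h}),\qquad
 L_\beta^h=(H_\beta^{2h})^{-1}\pi_{2h}+\beta^{-1}(I-\pi_{2h}).
\]
Both are symmetric positive definite, since $T_\beta^h$ acts as $H_\beta^{2h}$ on
$V_{2h}$ and as $\beta I$ on its orthogonal complement. The spectral
distance~\cite{DD} between symmetric positive definite operators $A_1,A_2$ on
$V_h$ is
\begin{equation}\label{equ:dist}
 d_h(A_1,A_2)=\sup_{\ff\in V_h,\ \|\ff\|=1}
 \big|\ln(A_1\ff,\ff)-\ln(A_2\ff,\ff)\big| .
\end{equation}

\begin{theorem}\label{thm:prec}
Let $\Omega$ be a convex polygon, let $\T_{2h}$ and $\T_h$ be consecutive meshes of
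the stable family of Section~{\rm\ref{sec:disc}}, and let $c$ be the constant of
Lemma~{\rm\ref{lemma:fe}}. Then, for all $\beta>0$ and $\gamma_u,\gamma_p\geq0$,
\begin{equation}\label{equ:main}
 d_h(H_\beta^h,T_\beta^h)\leq\frac{10c^2}{\beta}(\gamma_uh^2+\gamma_ph).
\end{equation}
\end{theorem}
\begin{proof}
Let $\ff\in V_h$ with $\|\ff\|=1$. Since $V_{2h}^0\subset V_{2h}$, the forces $\ff$
and $\pi_{2h}\ff$ give the same right-hand side in~\eqref{equ:galerkin} on the mesh
$\T_{2h}$. Thus $\U_{2h}\pi_{2h}\ff=\U_{2h}\ff$ and
$\p_{2h}\pi_{2h}\ff=\p_{2h}\ff$, and by the Pythagorean theorem
\begin{equation}\label{equ:key}
 (T_\beta^h\ff,\ff)=\Phi_{2h}(\pi_{2h}\ff)+\beta\|\ff-\pi_{2h}\ff\|^2
 =\Phi_{2h}(\ff).
\end{equation}
It remains to compare $\Phi_{2h}(\ff)$ with $\Phi_h(\ff)=(H_\beta^h\ff,\ff)$. Both
lie in $[\beta,\infty)$, where the logarithm has Lipschitz constant $1/\beta$.
Using $\big|\|x\|^2-\|y\|^2\big|\leq(\|x\|+\|y\|)\|x-y\|$ and
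Lemma~\ref{lemma:fe} on the two meshes, we obtain
\begin{align*}
 \big|\ln\Phi_h(\ff)-\ln\Phi_{2h}(\ff)\big|
 &\leq\frac1\beta\big|\Phi_h(\ff)-\Phi_{2h}(\ff)\big|\\
 &\leq\frac{2c}{\beta}\big(\gamma_u\|\U_h-\U_{2h}\|+\gamma_p\|\p_h-\p_{2h}\|\big)\\
 &\leq\frac{2c^2}{\beta}\big(5\gamma_uh^2+3\gamma_ph\big).
\end{align*}
Taking the supremum over $\ff$ gives~\eqref{equ:main}.
\end{proof}

This completes the proof of~\cite[Theorem~3.1]{DS}. The rest of the section draws
some consequences, none of which is needed for that proof.

\begin{remark}\label{rem:sqrt}
{\rm The number $\Phi_h(\ff)^{1/2}$ is the $L_2$-norm of the triple
$(\beta^{1/2}\ff,\gamma_u^{1/2}\U_h\ff,\gamma_p^{1/2}\p_h\ff)$, and it is at least
$\beta^{1/2}$ when $\|\ff\|=1$. For such $\ff$, the triangle inequality gives
\begin{align*}
 \big|\ln\Phi_h(\ff)-\ln\Phi_{2h}(\ff)\big|
 &\leq2\beta^{-1/2}\big|\Phi_h(\ff)^{1/2}-\Phi_{2h}(\ff)^{1/2}\big|\\
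 &\leq2\beta^{-1/2}
 \big(\gamma_u\|\U_h-\U_{2h}\|^2+\gamma_p\|\p_h-\p_{2h}\|^2\big)^{1/2}.
\end{align*}
Under the hypotheses of Theorem~\ref{thm:prec}, \eqref{equ:key} and
Lemma~\ref{lemma:fe} therefore also yield
\begin{equation}\label{equ:sqrt}
 d_h(H_\beta^h,T_\beta^h)\leq
 10c\left(\frac{\gamma_uh^4+\gamma_ph^2}{\beta}\right)^{1/2},
\end{equation}
which improves on~\eqref{equ:main} for small $\beta$. The square root of the
regularization parameter already plays this role in Rieder's analysis of
first-kind integral equations~\cite{Ri}.}
\end{remark}

Let $a_h$ be the smaller of the right-hand sides of~\eqref{equ:main}
and~\eqref{equ:sqrt}. Doubling $h$ multiplies each of them by a factor between $2$
and $4$, so
\begin{equation}\label{equ:doubling}
 2a_h\leq a_{2h}\leq4a_h .
\end{equation}
Since inversion preserves the spectral distance (Lemma~\ref{lemma:app}(a)), we
obtain the following.

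\begin{corollary}\label{cor:inv}
Under the hypotheses of Theorem~{\rm\ref{thm:prec}},
$d_h\big(L_\beta^h,(H_\beta^h)^{-1}\big)\leq a_h$.
\end{corollary}

Finally, we recover the multigrid estimate~\cite[Theorem~3.4]{DS}. The
construction and the idea of the proof are those of~\cite{DD,DP}; we only condense
the induction. For operators $A$ on $V_{2h}$ and $K$ on $V_h$, set
\[
 \G_h(A)=A\pi_{2h}+\beta^{-1}(I-\pi_{2h}),\qquad \N_h(K)=2K-KH_\beta^hK .
\]
Given a base mesh $\T_{h_0}$, the multigrid preconditioner with finest level
$h=2^{-l}h_0$ is
\[
 K_\beta^h=L_\beta^h\quad\text{if } l=1,\qquad
 K_\beta^h=\G_h\big(\N_{2h}(K_\beta^{2h})\big)\quad\text{if } l\geq2 .
\]

\begin{theorem}\label{thm:multi}
In the setting of Theorem~{\rm\ref{thm:prec}}, let $\T_{h_0}$ be a mesh of the
family with $a_{h_0}\leq2^{-5}$. Then, for $h=2^{-l}h_0$ and $l\geq1$, the operator
$K_\beta^h$ is symmetric positive definite and
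\[
 d_h\big(K_\beta^h,(H_\beta^h)^{-1}\big)\leq2a_h .
\]
\end{theorem}
\begin{proof}
The case $l=1$ follows from Corollary~\ref{cor:inv}. Let $l\geq2$ and assume the
claim at level $2h$. By~\eqref{equ:doubling}, the number $\delta=2a_{2h}$ satisfies
$\delta\leq a_{h_0}\leq2^{-5}$ and $\delta\leq8a_h$. Parts (b) and (c) of
Lemma~\ref{lemma:app} show that $K_\beta^h$ is symmetric positive definite, with
\[
 d_h(K_\beta^h,L_\beta^h)\leq
 d_{2h}\big(\N_{2h}(K_\beta^{2h}),(H_\beta^{2h})^{-1}\big)
 \leq2\delta^2\leq a_h/2 .
\]
Corollary~\ref{cor:inv} and the triangle inequality for $d_h$, which is immediate
from~\eqref{equ:dist}, complete the induction.
\end{proof}

\section{Conclusions}
\label{sec:concl}

By the identity~\eqref{equ:key}, the two-grid estimate of~\cite{DS} is a comparison
of two discrete Stokes solutions with the same force, and the usual $L_2$ error
estimates suffice to prove it. The proof of Theorem~\ref{thm:prec} uses only the
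Galerkin form~\eqref{equ:galerkin}, the inclusions~\eqref{equ:nested}, and the
bounds of Lemma~\ref{lemma:fe}, so it applies to any discretization with these
three properties. It does require the coarse control space to contain the coarse
velocity test space. This holds in the setting of~\cite{DS}, but not, for
example, for piecewise constant controls.

\appendix
\section{Elementary properties of the spectral distance}
\label{sec:app}

The following facts come from~\cite{DD}; see also~\cite[Theorem~1]{BD}. They enter
only Corollary~\ref{cor:inv} and Theorem~\ref{thm:multi}.

\begin{lemma}\label{lemma:app}
Let $A,H$ be symmetric positive definite on $V_h$, and let $A_1,A_2$ be symmetric
positive definite on $V_{2h}$.
\begin{enumerate}
\item[(a)] $d_h(A^{-1},H^{-1})=d_h(A,H)$.
\item[(b)] If $d_h(A,H^{-1})\leq\delta\leq2^{-5}$, then $N=2A-AHA$ is symmetric
positive definite and $d_h(N,H^{-1})\leq2\delta^2$.
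\item[(c)] The operators $\G_h(A_1)$ and $\G_h(A_2)$ are symmetric positive
definite, and $d_h(\G_h(A_1),\G_h(A_2))\leq d_{2h}(A_1,A_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Rayleigh principle, $d_h(A,H)$ is the maximum of $|\ln\lambda|$ over the
eigenvalues $\lambda$ of $H^{-1}A$.

(a) The operator $HA^{-1}$ is similar to $A^{-1}H$, whose eigenvalues are the
reciprocals of those of $H^{-1}A$.

(b) The operator $N$ is symmetric and $I-HN=(I-HA)^2$. The eigenvalues of $HA$ lie
in $[e^{-\delta},e^{\delta}]$, so those of $HN$ lie in $[1-(e^\delta-1)^2,1]$. For
$\delta\leq2^{-5}$ we have
$1-(e^\delta-1)^2\geq1-\frac32\delta^2\geq e^{-2\delta^2}$. Since $HN$ is similar to
$H^{1/2}NH^{1/2}$, the operator $N$ is positive definite, and the bound follows.

(c) The operator $\G_h(A_i)$ acts as $A_i$ on $V_{2h}$ and as $\beta^{-1}I$ on its
orthogonal complement. It is therefore symmetric positive definite. With
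$t=d_{2h}(A_1,A_2)$, the quadratic form inequalities $e^{-t}A_2\leq A_1\leq e^tA_2$
give $e^{-t}\G_h(A_2)\leq\G_h(A_1)\leq e^t\G_h(A_2)$ on each of these two invariant
subspaces, and hence on $V_h$.
\end{proof}

\end{document}
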